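# The complexity of column generation for a fixed number of Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column generation, known in dual form as Kelley's cutting-plane method, is the classical exact method for solving a Lagrangean dual. Its worst-case iteration count is determined here for every fixed number $m\ge2$ of multipliers. Suppose that generated columns are kept and that ties in the master problem are broken consistently, for example lexicographically. Then the method stops after $O(L^{m+1})$ iterations when the columns have $L$-bit integer entries, however many columns there are. For a subproblem in $n$ binary variables it stops after $O((n\log^2 n)^{m+1})$ iterations, whatever the real data. The exponent $m+1$ is shown to be best possible in both bounds.

Under the same two conditions, Kelley's method minimizes a Lipschitz convex function of $m\ge 2$ variables over a compact convex set in $\Theta(\log^{m+1}(1/\varepsilon))$ iterations in the worst case. Thus the textbook examples that need a power of $1/\varepsilon$ depend on inconsistent tie-breaking. If non-basic columns are discarded, then $2^{\Omega(L)}$ iterations can occur with two multipliers and no ties.

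**Keywords:** Lagrangean relaxation, column generation, cutting-plane method, strongly polynomial algorithms, computational complexity.

## 1. Introduction

A Lagrangean relaxation gives its best bound only when the optimal multipliers have been found. Chandru and Trick [1] showed that the ellipsoid method finds them with polynomially many calls to the subproblem. They hoped for a multiplier search that is both provably efficient and practical. The usual exact method in practice is an older one. It minimizes the piecewise linear model of the dual function built from the subproblem solutions seen so far, calls the subproblem at the minimizer, and repeats. This is the column generation of Dantzig and Wolfe [2], the generalized linear programming of Magnanti *et al.* [3], and the cutting-plane method of Cheney and Goldstein [4] and Kelley [5].

For one multiplier the method is well understood. Mehlhorn and Ziegelmann [6], who call it the hull approach, proved it polynomial for shortest paths with one resource constraint and left the case of several resources open. Jüttner [7] gave a strongly polynomial bound for one multiplier, in the spirit of Radzik's analysis of the discrete Newton method [8].

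For two or more multipliers we know of no earlier polynomial bound. The general estimate comes from a packing argument and is of order $\varepsilon^{-m}$ for accuracy $\varepsilon$ (see Mutapcic and Boyd [9]). Faster rates have required further assumptions, such as curvature [10]. Examples due to Nemirovski [11, 12] have given the method a reputation for extreme slowness, and the one in [11] needs a power of $1/\varepsilon$ in fixed dimension.

Stronger guarantees have therefore been sought from other algorithms. Multidimensional parametric search [13, 14] is strongly polynomial for fixed $m$, but it simulates a subproblem algorithm of a restricted kind. Dadush *et al.* [15] solve linear programs exactly in the oracle model and observe that no deterministic bound there can depend on the dimension alone. The recent strongly polynomial algorithms for explicit linear programs (see [16]) bound the cost of one master problem, but not the number of masters that column generation solves.

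In this paper we show that the classical method is itself polynomial for every fixed $m$, and strongly polynomial for binary subproblems. It is enough to keep the columns and break ties consistently. The second condition is automatic when each master has a unique optimum. We also find the exact degree of the polynomial. It is $m+1$ for $m\ge2$, so the ellipsoid method keeps its theoretical advantage.

Section 2 describes the method and isolates the three properties that we use. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 treats convex programs and simplicial decomposition. Section 6 shows that neither of our two conditions can simply be omitted.

## 2. Preliminaries

Implied constants depend only on the dimension and on the pricing factor $\alpha$ defined below. Logarithms are to base two.

### 2.1. *Column generation*

Let $X\subset\mathbb R^n$ be finite and let $A$ have $m$ rows. Relaxing the explicit constraints of $\max\{cx: Ax\le b,\ x\in X\}$ gives the dual problem

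$$\min_{u\in U} f(u),\qquad f(u)=\max_{x\in X}\,\{cx+u(b-Ax)\}. \tag{D}$$

Here $U$ is the non-negative orthant, or a box in it if artificial variables are used. Each $x\in X$ gives a *column* $(cx,\,b-Ax)$ and a *cut* $\ell_x\le0$, where

$$\ell_x(u,\eta)=cx+u(b-Ax)-\eta .$$

**Procedure: Column generation**

0. Choose $X_0\subseteq X$ such that the first master has an optimum. Set $t:=1$.
1. *(Master)* Find $(u^t,\eta^t)$ minimizing $\eta$ subject to $u\in U$ and the cuts of $X_0\cup\{x^1,\dots,x^{t-1}\}$.
2. *(Pricing)* Find $x^t\in X$ maximizing $\ell_x(u^t,\eta^t)$. This is the Lagrangean subproblem.
3. If $\ell_{x^t}(u^t,\eta^t)\le0$, halt, since $u^t$ solves (D). Otherwise increase $t$ and go to 1.

We allow *$\alpha$-approximate pricing*, where $\alpha\ge1$. This asks only that $\ell_{x^t}(u^t,\eta^t)\ge (f(u^t)-\eta^t)/\alpha$.

**Definition 2.1.** Ties are broken *consistently* if Step 1 always returns the lexicographically least optimal $u$, or always returns the optimal $u$ of least Euclidean norm.

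The first rule is the one produced by the usual symbolic perturbation of $b$.

### 2.2. *Cutting sequences*

**Definition 2.2.** A *cutting sequence* of length $T$ in $\mathbb R^d$ consists of points $h_1,\dots,h_T$ and affine functions $\ell_1,\dots,\ell_T$ such that, for every $t$:

- (C1) $w_t:=\ell_t(h_t)>0$, and $\ell_i(h_t)\le\alpha w_t$ for all $i$;
- (C2) $\ell_i(h_t)\le0$ for $i<t$;
- (C3) some non-negative combination of $\ell_1,\dots,\ell_t$ is positive at all of $h_1,\dots,h_t$.

**Lemma 2.3.** *If ties are broken consistently, the iterations of column generation before the last form a cutting sequence with $d=m+1$, $h_t=(u^t,\eta^t)$ and $\ell_t=\ell_{x^t}$.*

*Proof:* Properties (C1) and (C2) are immediate. Compare points first by $\eta$ and then by the tie rule, and write $\preceq$ for the resulting preorder. The point $h_t$ is the unique least feasible point of master $t$. The feasible regions shrink, so $h_1\preceq\dots\preceq h_t$. For either rule the set $\{h:h\preceq h_t\}$ is convex.

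Let $h$ be a convex combination of $h_1,\dots,h_t$. Then $h\preceq h_t$, and $h$ is feasible for the first master. If $\ell_i(h)\le0$ for all $i\le t$, then $h$ is feasible for master $t$. Hence $h=h_t$, contrary to $w_t>0$. So $\max_{i\le t}\ell_i$ is positive on the convex hull of $h_1,\dots,h_t$, and the minimax theorem gives (C3). $\square$

## 3. Column generation solves the Lagrangean dual in polynomial time for fixed $m$

Fix a cutting sequence in $\mathbb R^d$. For $0\le s<T$, define the *successors* of $s$ by

$$S(s)=\{\,i:\ s<i\le T,\ \ |\ell_i(h_j)|\le d\alpha\,w_j\ \text{ for all } j \text{ with } s<j\le i\,\}.$$

We show that every iteration is reached from $0$ in at most $d$ successor steps, and then that no index has many successors.

**Lemma 3.1.** *For each $1\le t<T$ there are indices $0=s_0<s_1<\dots<s_k=t$ with $k\le d$ and $s_{p+1}\in S(s_p)$ for all $p<k$.*

*Proof:* Let $g$ be the combination given by (C3). The polyhedron $\{h:\ell_i(h)\le0,\ i\le t\}$ contains $h_{t+1}$, and the maximum $\mu$ of $g$ over it is at most zero. A basic optimal solution of the dual linear program gives

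$$g-\mu=\sum_{i\in B}\lambda_i\ell_i,\qquad B\subseteq\{1,\dots,t\},\quad |B|\le d,\quad\lambda_i>0 .$$

This sum is positive at $h_1,\dots,h_t$. Its positivity at $h_t$, together with (C2), shows that $t\in B$.

Suppose that $s=s_p<t$ has been defined. Let $B'=\{i\in B:i>s\}$, and choose $i^*\in B'$ with the largest weight $\lambda_{i^*}$. Take any $j$ with $s<j\le t$. By (C2), the terms with $i\le s$ are non-positive at $h_j$, so $\sum_{i\in B'}\lambda_i\ell_i(h_j)>0$. By (C1),

$$\lambda_{i^*}\ell_{i^*}(h_j)>-\sum_{i\in B'\setminus\{i^*\}}\lambda_i\,\alpha w_j\ \ge\ -(d-1)\,\alpha\,\lambda_{i^*}w_j .$$

Also $\ell_{i^*}(h_j)\le\alpha w_j$. Hence $i^*\in S(s)$, and we put $s_{p+1}=i^*$. The chosen indices increase within $B$, so they reach $t=\max B$ in at most $d$ steps. $\square$

Put $r=d+1$ and identify an affine function with its coefficient vector in $\mathbb R^r$. For finite $Z\subset\mathbb R^r$, let $[Z]$ be the convex hull of $Z\cup(-Z)\cup\{0\}$. Fix a finite set $V$ of affine functions such that $|v(h_t)|\le w_t$ for all $v\in V$ and all $t$. The empty set will do until Section 5.

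A sequence $z_1,z_2,\dots$ *escapes* if

$$z_p\notin 2r\,[V\cup\{z_1,\dots,z_{p-1}\}]\quad\text{for every }p .$$

Let $\kappa$ be the greatest length of an escaping sequence with terms in $\{\ell_1,\dots,\ell_T\}$.

**Lemma 3.2.** *Let $M=\lfloor(1+4rd\alpha)^r\rfloor$. Then $|S(s)|\le M(\kappa+1)$ for every $s$. Consequently,*

$$T\le\big(1+M(\kappa+1)\big)^d. \tag{1}$$

*Proof:* List $S(s)$ in decreasing order as $i_1>\dots>i_q$. Put $v_k=\ell_{i_k}$ and $E_k=[V\cup\{v_1,\dots,v_k\}]$, and define linear functionals $y_k(v)=v(h_{i_k})/w_{i_k}$. The definition of $S(s)$ and (C2) give

$$y_k(v_k)=1,\qquad |y_k|\le d\alpha\ \text{ on }E_k,\qquad y_k(v_l)\le0\ \text{ for }l>k .$$

We claim that if $k+M\le q$, then one of $v_{k+1},\dots,v_{k+M}$ lies outside $2rE_k$. Suppose not, and give the span of $E_k$ the norm whose unit ball is $E_k$. For $k\le l<l'\le k+M$ we have $y_l(v_l-v_{l'})\ge1$, while $|y_l|\le d\alpha$ on $E_k\subseteq E_l$. So the $M+1$ points $v_k,\dots,v_{k+M}$ have norm at most $2r$ and mutual distances at least $1/(d\alpha)$. Comparing volumes of balls shows that there are at most $(1+4rd\alpha)^r$ such points, a contradiction.

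Applying the claim with $k=1,\,1+M,\,1+2M,\dots$ produces an escaping sequence of length $\lfloor(q-1)/M\rfloor$. Hence $q\le K:=M(\kappa+1)$. Lemma 3.1 now gives $T-1\le K+K^2+\dots+K^d$, and (1) follows. $\square$

It remains to bound $\kappa$. Part (b) below plays the role of Goemans' lemma on geometric sequences of subset sums in Radzik's analysis [8]. Its last step is the classical count of distinct subset sums.

**Lemma 3.3.**

*(a) If $V=\emptyset$ and the $\ell_t$ have integer coefficients of absolute value at most $2^L$, then $\kappa\le r+r^2(L+\log r)$.*

*(b) If $V=\emptyset$ and the $\ell_t$ are images of vectors in $\{0,1\}^{n+1}$ under one real linear map, where $n\ge2$, then $\kappa=O(n\log^2n)$.*

*(c) Let $0<\varepsilon<1$. Suppose that $h_t\in[-1,1]^d$, $\|\ell_t\|_2\le3$ and $w_t>\varepsilon$ for all $t$. Then $V$ can be chosen so that $\kappa\le r\log(3/\varepsilon)$.*

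*Proof:* For a finite set $Z$ of rank $k$, let $\operatorname{vol}Z$ be the largest $k$-dimensional volume of a parallelepiped spanned by $k$ of its members. Suppose that $z\notin2r[Z]$ lies in the span of $Z$. Express $z$ in a basis attaining $\operatorname{vol}Z$. Some coefficient exceeds $2$ in absolute value, and exchanging that basis vector for $z$ more than doubles the volume. Thus each term of an escaping sequence either raises the rank or more than doubles the volume.

(a) At each positive rank the volume is at least $1$, because its square is an integer Gram determinant. It is at most $(r2^L)^r$. There are at most $r$ such ranks.

(b) Let $q$ be the least positive integer with $2^q>(q+1)^{n+1}$, so that $q=O(n\log n)$. Divide an escaping sequence into blocks of length $\beta=\lceil r\log q\rceil$.

Each full block has a term outside $q[Z]$, where $Z$ is the set of terms before the block. Otherwise the rank would stay fixed during the block, and by multilinearity the volume would grow by a factor of at most $q^r\le2^\beta$. But it more than doubles $\beta$ times.

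Suppose there are $q$ full blocks, and take one such term from each. The $2^q$ subset sums of these terms are distinct, since a non-trivial relation with coefficients $0,\pm1$ would put its last term in the corresponding set $q[Z]$. These sums are images of vectors in $\{0,\dots,q\}^{n+1}$, which contradicts the choice of $q$. Hence $\kappa<q\beta$.

(c) Let $V$ consist of $\varepsilon$ times the unit vectors of $\mathbb R^r$. Then $|v(h_t)|\le\varepsilon<w_t$ for $v\in V$. The rank is $r$ throughout. The volume starts at $\varepsilon^r$ and never exceeds $3^r$. $\square$

The lemmas together give our main result.

**Theorem 3.4.** *Fix $m$ and $\alpha$. Suppose that column generation keeps all generated columns, breaks ties consistently and uses $\alpha$-approximate pricing. Then it finds optimal multipliers within*

*(a) $O(L^{m+1})$ iterations, if all columns have integer entries of absolute value at most $2^L$, where $L\ge1$;*

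*(b) $O((n\log^2n)^{m+1})$ iterations, for arbitrary real $A$, $b$ and $c$, if $X\subseteq\{0,1\}^n$, where $n\ge2$.*

*Proof:* By Lemma 2.3, inequality (1) holds with $d=m+1$. Apply Lemma 3.3(a) or (b). For the latter, note that $\ell_x$ is a linear function of $(x,1)$. $\square$

**Corollary 3.5.** *Fix $m$, let $X\subseteq\{0,1\}^n$, and let the data be rational and $X_0$ of polynomial size. If the subproblem has a strongly polynomial algorithm, then column generation with all columns kept and the lexicographic rule is strongly polynomial.*

*Proof:* There are polynomially many masters. Each has $m+1$ variables and polynomially many constraints, so it can be solved by enumerating vertices. The multipliers are ratios of determinants of order $m+1$ and hence have polynomial size. $\square$

Nothing is assumed here about how the subproblem algorithm works.

## 4. A matching lower bound

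We now construct instances that attain the exponent $m+1$. As in the Klee–Minty construction [17], a lower-dimensional run is repeated many times. Since old cuts are kept, each repetition needs its own cuts. We keep the repetitions apart by placing them along a parabola.

Let $N\ge3$. Call a rational number *short* if it has $O(N)$ bits. A non-zero short number has absolute value between $2^{-O(N)}$ and $2^{O(N)}$. Consider a system of inequalities with short coefficients, a fixed number of variables and any number of rows. Cramer's rule gives two standard facts.

- Its vertices are short, and so are its basic dual solutions for a short objective.
- If it is feasible, a point violating each row by at most $\delta$ lies within $2^{O(N)}\delta$ of a solution (Hoffman [18]).

Every parameter chosen "small enough" or "large enough" below can therefore be taken to be a short power of two.

**Definition 4.1.** Write points of $\mathbb R^d$ as $h=(h',y)$, with $y$ the last coordinate. A *forced run* consists of a finite set $\mathcal D$ of affine functions, further affine functions $\ell_1,\dots,\ell_T$, and points $h_1,\dots,h_{T+1}$, such that:

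- (F1) $h_t$ is the unique minimizer of $y$ subject to $\ell\le0$ for all $\ell\in\mathcal D\cup\{\ell_1,\dots,\ell_{t-1}\}$;
- (F2) for $t\le T$, $\ell_t(h_t)$ is positive and exceeds $\ell_i(h_t)$ for all $i\ne t$;
- (F3) all the functions have short dyadic coefficients, and a negative coefficient on $y$.

**Lemma 4.2.** *For each fixed $d\ge1$ there is a forced run in $\mathbb R^d$ with $N^d$ points.*

*Proof:* Put $\rho_j(s)=4^{-j}(j-s)$ for $1\le j\le N$. For an integer $1\le k<N$, the unique largest of the values $\rho_j(k)$ is $\rho_{k+1}(k)$, and it lies in $(0,1)$. For $d=1$ we may thus take $\mathcal D=\{\rho_1\}$, $\ell_t=\rho_{t+1}$ and $h_t=t$.

Given a forced run in $\mathbb R^d$, use coordinates $(h',s,Y)$ in $\mathbb R^{d+1}$. For $1\le k\le N$, define the $k$th copies of its functions and points by

$$\ell^k(h',s,Y)=\ell\Big(h',\ \frac{Y-2ks+k^2}{\varepsilon}\Big),\qquad h_t^k=(h_t',\ k,\ k^2+\varepsilon y_t).$$

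Then $\ell^j(h^k_t)=\ell\big(h_t',\,y_t+(k-j)^2/\varepsilon\big)$. For $j=k$ this equals $\ell(h_t)$. For $j\ne k$ it is negative, by (F3), once $\varepsilon$ is small enough. We also take $\varepsilon<\ell_t(h_t)$ for all $t\le T$.

The new set $\mathcal D$ consists of $\varepsilon\rho_1(s)$ and all copies of the old one. The new functions are, in order,

$$\ell^1_1,\dots,\ell^1_T,\ \ \varepsilon\rho_2,\ \ \ell^2_1,\dots,\ell^2_T,\ \ \dots,\ \ \varepsilon\rho_N,\ \ \ell^N_1,\dots,\ell^N_T .$$

The new points are the $N(T+1)$ points $h_t^k$, ordered by $k$ and then by $t$.

At stage $(k,t)$ the constraints in force include $s\ge k$ and the $k$th copies of the old $\mathcal D$ and of $\ell_1,\dots,\ell_{t-1}$. Since $Y=(Y-2ks+k^2)+2ks-k^2$, the unique minimizer of $Y$ under these constraints alone is $h^k_t$. This point satisfies the other constraints in force, so (F1) holds. The unique most violated function at $h_t^k$ is $\ell^k_t$ if $t\le T$, and is $\varepsilon\rho_{k+1}$ if $t=T+1$ and $k<N$. This is (F2).

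Finally, substitute $s=s'+4^{-N}Y$. The functions $\rho_j$ acquire a negative coefficient on $Y$. The coefficient on $Y$ in each $\ell^k$ is multiplied by $1-2k4^{-N}>0$. The objective is unchanged, and (F3) now holds. $\square$

The last factor of $N$ comes from the variable $\eta$. It needs a separate argument, because every cut must have coefficient exactly $-1$ on $\eta$.

**Theorem 4.3.** *Fix $m\ge2$. For every $N\ge3$ there is a Lagrangean dual with $U=[0,4]^m$, $X\subseteq\{0,1\}^{O(N)}$ and $O(N)$-bit integer columns, and a point $u^0\in U$, with the following property. Column generation with exact pricing, started from the column found at $u^0$, makes at least $(N-2)N^m$ iterations, however ties are broken. At $u^0$ and at the first $(N-2)N^m$ iterates, the dual function exceeds its minimum by at least $64^{-N}$.*

*Proof:* We first construct a function $f$ on a polytope $Q$, and then replace $Q$ by a box.

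*The outer pieces.* For $1\le k\le N$ put $\tau_k=4^{-k}$, $p_k=(\tau_k,\tau_k^2,0,\dots,0)\in\mathbb R^m$, and

$$\sigma_k(u)=u_2-2\tau_ku_1+\tau_k^2,\qquad \varphi_k(u)=\tau_k\big(\sigma_k(u)-2\tau_k^2\big).$$

Then $\sigma_j(p_k)=(\tau_j-\tau_k)^2$ and $\varphi_j(p_k)=\tau_k^3\,\psi(\tau_j/\tau_k)$, where $\psi(x)=x(1-2x-x^2)$. We have $\psi(1/4)=7/64$ and $\psi(1)=-2$. Moreover $\psi(x)<1/16$ for $0<x\le1/16$, and $\psi(x)<-2$ for $x\ge4$. Hence the following hold on a ball $W_k\subset[-1,1]^m$ of radius $2^{-O(N)}$ about $p_k$:

- (i) $\varphi_k<-\tau_k^3$, and $\varphi_j<\varphi_k$ for $j<k$;
- (ii) if $k<N$, then $\varphi_{k+1}$ is positive and exceeds every other $\varphi_j$;
- (iii) $\sigma_j\ge\tau_N^2$ for $j\ne k$.

Also $|\varphi_k|\le1$ on $[-1,1]^m$.

*The inner pieces.* Take a forced run in $\mathbb R^m$ with $T+1=N^m$ points. Define affine bijections of $\mathbb R^m$ by

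$$\Phi_k(u)=\Big(\frac{u_1-\tau_k}{\varepsilon},\ \frac{u_3}{\varepsilon},\dots,\frac{u_m}{\varepsilon},\ \frac{\sigma_k(u)}{\varepsilon^2}\Big),$$

and put $u_{k,t}=\Phi_k^{-1}(h_t)$. For $\varepsilon$ small enough, $u_{k,t}\in W_k$ for all $t$. If $u\in W_k$ and $j\neq k$, then by (iii) the last coordinate of $\Phi_j(u)$ is at least $\tau_N^2/\varepsilon^2$. The other coordinates are at most $2/\varepsilon$ in absolute value. So, by (F3), for $\varepsilon$ small enough,

$$\ell\circ\Phi_j<0\ \text{ on }W_k\qquad\text{for all } j\ne k \text{ and } \ell\in\mathcal D\cup\{\ell_1,\dots,\ell_T\}. \tag{2}$$

Let $Q$ be the set of $u\in[-1,1]^m$ with $\ell(\Phi_k(u))\le0$ for all $k$ and all $\ell\in\mathcal D$. By (F1) and (2), it contains every $u_{k,t}$. For a large enough $\Lambda$, let $f$ be the maximum of all the pieces

$$\varphi_k\quad\text{and}\quad g_{k,t}=\varphi_k+\Lambda\,(\ell_t\circ\Phi_k),\qquad 1\le k\le N,\ \ 1\le t\le T .$$

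*The run on $Q$.* Take $\Lambda$ so large that $\Lambda\ell_t(h_t)>2$ for all $t\le T$. By (F2) and (2), the unique largest piece at $u_{k,t}$ is then $g_{k,t}$ when $t\le T$. By (ii) and (2), it is $\varphi_{k+1}$ when $t=T+1$ and $k<N$.

Start at $u^0=u_{1,T+1}$, which yields $\varphi_2$. For $2\le k<N$ and $1\le t\le T+1$, say that the method is at *stage* $(k,t)$ if the pieces in hand are

$$\varphi_2,\dots,\varphi_k,\qquad g_{j,i}\ \ (2\le j<k,\ i\le T),\qquad g_{k,1},\dots,g_{k,t-1}.$$

Their maximum is at least

$$\varphi_k+\Lambda\max\{0,\ \ell_1\circ\Phi_k,\dots,\ell_{t-1}\circ\Phi_k\}. \tag{3}$$

By (i) and (2), equality holds at $u_{k,t}$.

In the coordinates $h=\Phi_k(u)$, the piece $\varphi_k$ is $\tau_k\varepsilon^2y$ plus a constant. Duality applied to (F1) gives a short $\mu\ge0$ such that

$$y\ge y_t-\mu\max\{0,\ell_1(h),\dots,\ell_{t-1}(h)\}$$

whenever $h$ satisfies $\mathcal D$. If $\Lambda>\mu$, it follows from this and (F1) that $u_{k,t}$ is the unique minimizer of (3) on $Q$. It is therefore the unique solution of the master, whose value $\eta_{k,t}=\varphi_k(u_{k,t})$ is negative.

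Pricing at $u_{k,t}$ leads to the next stage. So all $(N-2)N^m$ stages occur. By (ii), $f$ is positive at $u^0$ and at each of these iterates. On the other hand,

$$f(u_{N,T+1})=\varphi_N(u_{N,T+1})<-64^{-N}.$$

*Replacing $Q$ by a box.* Let $e\le0$, for $e\in\mathcal E$, be the inequalities defining $Q$. Let $B$ exceed the absolute value of every piece of $f$ on $[-2,2]^m$. Let $F$ be the maximum of $f$ and the *walls* $\Lambda'e-B$, $e\in\mathcal E$, with $\Lambda'$ large enough. On $Q$ every wall lies below every piece of $f$. Run the method on $F$ over $[-2,2]^m$, starting from $u^0$.

Suppose that the cuts in hand are those of stage $(k,t)$ together with some walls, and let $(u,\eta)$ be any optimum of the master. Since $(u_{k,t},\eta_{k,t})$ is feasible, $\eta\le\eta_{k,t}<0$.

If $F(u)>B$, pricing returns a wall. Otherwise $e(u)\le2B/\Lambda'$ for all $e\in\mathcal E$. Consider the constraints of the stage $(k,t)$ master on $Q$, together with $\eta\le\eta_{k,t}$. Their only solution is $(u_{k,t},\eta_{k,t})$, and $(u,\eta)$ violates each by at most $2B/\Lambda'$. By Hoffman's bound, for $\Lambda'$ large enough, $u$ is so near $u_{k,t}$ that $f(u)>0$ and the same piece of $f$ is uniquely largest at both points. Pricing then returns that piece or a wall.

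In every case $F(u)>0>\eta$, so the method continues with a new cut. There are finitely many walls, so again every stage occurs. Meanwhile $\min F<-64^{-N}$.

*Encoding.* Translate the box to $[0,4]^m$ and multiply $F$ by a power of two that clears its denominators. Each piece becomes a vector of $m+1$ integers with $O(N)$ bits. Encode it by the binary digits of the positive and negative parts of its entries, and let $X$ be the set of encodings. Decoding is linear, so $F$ is the dual function for suitable $A$ and $c$, with $b=0$. $\square$

Thus for $m\ge2$ the worst case in Theorem 3.4(a) is $\Theta(L^{m+1})$, and the bound in (b) is tight up to logarithmic factors. In particular, no bound of the form $C(m)L^{a}$ holds with $a$ independent of $m$.

## 5. Optimizing convex functions

Finiteness of $X$ played no part in (1). Let $U\subset\mathbb R^m$ be compact and convex with diameter $R$. Let $f$ be convex, and suppose that an oracle returns its value and a subgradient of norm at most $G$. Kelley's method is the procedure of Section 2 with the cuts

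$$\ell_t(u,\eta)=f(u^t)+g^t\cdot(u-u^t)-\eta ,$$

started from the cut at some $u^0\in U$. The gap $w_t=f(u^t)-\eta^t$ bounds the error of $u^t$. Throughout this section, $0<\varepsilon\le GR/2$.

**Theorem 5.1.** *Fix $m$. If all cuts are kept and ties are broken consistently, Kelley's method reaches a gap of at most $\varepsilon$ within $O(\log^{m+1}(GR/\varepsilon))$ iterations. For $m\ge2$, this order is necessary in the worst case even to visit an $\varepsilon$-optimal point.*

*Proof:* Normalize so that $G=R=1$, $u^0=0$ and $f(u^0)=0$. Then $\|u^t\|\le1$, $-1\le\eta^t\le0$ and $|f(u^t)|\le1$, so $\|\ell_t\|_2\le3$. The proof of Lemma 2.3 applies unchanged. Apply (1) and Lemma 3.3(c) to the iterations before the gap first falls to $\varepsilon$. For the lower bound, use Theorem 4.3 with $\varepsilon=64^{-N}/2$, where $GR/\varepsilon=2^{O(N)}$. $\square$

Kelley [5] stated his method for minimizing a linear function over a compact convex set $U\subset\mathbb R^d$, subject to a convex constraint $\gamma(h)\le0$. At each iterate the linearization of $\gamma$ is added as a cut. Let $G$ now bound the subgradients of $\gamma$.

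**Proposition 5.2.** *Fix $d\ge1$ and suppose that this problem is feasible. With all cuts kept and ties broken consistently, the worst-case number of iterations needed to reach $\gamma(h_t)\le\varepsilon$ is $\Theta(\log^d(GR/\varepsilon))$.*

*Proof:* Put a feasible point at the origin and scale so that $G=R=1$. Each cut is non-positive at the origin and positive at its own iterate, so its constant term lies in $[-1,0]$. The proof of Lemma 2.3, with the linear objective in place of $\eta$, gives a cutting sequence in $\mathbb R^d$. Now use (1) and Lemma 3.3(c). For the lower bound, use Lemma 4.2 with $\gamma=\max_t\ell_t$ and with $U$ defined by $\mathcal D$ and a large enough box. $\square$

The same argument covers simplicial decomposition [19], also called the fully corrective Frank–Wolfe method. Let $F$ be convex and differentiable near a compact convex set $K\subset\mathbb R^m$ of diameter $R$, with $\|\nabla F\|\le G$ on $K$. Given $v_0\in K$, the method takes $x_t$ minimizing $F$ on the convex hull of $v_0,\dots,v_{t-1}$. It then takes $v_t\in K$ maximizing $g_t\cdot v$, where $g_t=-\nabla F(x_t)$.

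The linear rate in [20] assumes a polytope and a strongly convex objective. The next bound needs neither, and it needs no tie rule.

**Proposition 5.3.** *Fix $m$. With all points $v_t$ kept, simplicial decomposition finds an $\varepsilon$-optimal point within $O(\log^{m+1}(GR/\varepsilon))$ iterations.*

*Proof:* Normalize so that $G=R=1$ and $v_0=0$. Put $h_t=(g_t,\,g_t\cdot x_t)$ and $\ell_t(g,\eta)=g\cdot v_t-\eta$. Then $w_t=g_t\cdot(v_t-x_t)$ bounds the error of $x_t$. Consider the iterations before $w_t$ first falls to $\varepsilon$. The choice of $v_t$ gives (C1), and the optimality of $x_t$ gives (C2), including for $i=0$.

Since $w_t>0$, we have $F(x_{t+1})<F(x_t)$. Write $x_{t+1}=\sum_{i=0}^t\lambda_iv_i$ as a convex combination. For $j\le t$,

$$\sum_{i=1}^t\lambda_i\ell_i(h_j)\ \ge\ \sum_{i=0}^t\lambda_i\ell_i(h_j)=g_j\cdot(x_{t+1}-x_j)\ \ge\ F(x_j)-F(x_{t+1})>0 .$$

This is (C3). Apply (1) and Lemma 3.3(c). $\square$

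## 6. Breaking ties and discarding columns

The need for a tie rule is shown by Nemirovski's example [11], which we recall for $m=3$. Let $U$ be the product of the unit disc and $[-1,1]$, and let

$$f(y,z)=\max\{|z|,\ \|y\|-1+2\varepsilon\}.$$

After the cuts at $(0,\pm1)$, every point $(y,0)$ that has not been cut off solves the master. One may keep choosing $y$ on the unit circle, where the error is $2\varepsilon$. Each cut removes an arc of length $O(\sqrt\varepsilon)$, so this can last for $\Omega(\varepsilon^{-1/2})$ iterations. Theorem 5.1 shows that no example with unique master optima behaves in this way.

Keeping the columns matters even when there are no ties. Suppose that slack cuts are discarded after each master. In the example below the method is then the simplex method with the largest-coefficient rule, applied to a linear program with three rows.

**Theorem 6.1.** *There are Lagrangean duals with $m=2$ and $L$-bit integer columns on which column generation with exact pricing, started from three columns and discarding slack cuts, makes $2^{\Omega(L)}$ iterations. In these iterations every master and every subproblem has a unique solution.*

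*Proof:* Work in the plane $u_0+u_1+u_2=1$, reading the subscripts of $u$, $b$ and $c$ modulo $3$. Let $N$ be large and put $\varepsilon=N^{-3}$. Let $f$ be the maximum of the pieces

$$b_i=-u_i/\varepsilon,\qquad c_i=-(u_{i-1}+3u_i)/\varepsilon\qquad(i=0,1,2),$$

$$a_t=u_t+9\varepsilon t(1-u_t)+\varepsilon u_{t-1}-\tfrac{81}{2}\varepsilon^3(t-1)^2\qquad(0\le t\le N).$$

Fix $1\le t\le N$. Near the corner $u_{t+1}=1$, write $u_{t-1}=\varepsilon x$, $u_t=\varepsilon y$ and $\eta=\varepsilon(9t+z)$. With errors of $O(\varepsilon N)=o(1)$ in the coefficients,

$$(a_{t-1}-\eta)/\varepsilon\approx x-8-z,\qquad (a_t-\eta)/\varepsilon\approx y-z,$$

$$b_{t-1}-\eta\approx-x,\qquad b_t-\eta\approx-y,\qquad c_t-\eta\approx-x-3y .$$

For bounded $x$ and $y$, the other $b_i$ and $c_i$ are large and negative. The piece $a_s$ equals $1+o(1)$ if $s\equiv t+1\pmod 3$, and $o(1)$ otherwise. Solving for three tight cuts gives the following table, up to $o(1)$.

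| Tight cuts | $(x,y,z)$ | Largest piece | Its value |
|---|---|---|---|
| $a_{t-1},\ a_t,\ b_{t-1}$ | $(0,-8,-8)$ | $c_t$ | $24$ |
| $a_{t-1},\ a_t,\ c_t$ | $(6,-2,-2)$ | $b_t$ | $2$ |
| $a_t,\ b_t,\ c_t$ | $(0,0,0)$ | $a_{t+1}$, if $t<N$ | $1$ |

Only the choice of $a_{t+1}$ in the last row needs more precision. There $u_t=-\varepsilon\eta$ and $u_{t-1}=2\varepsilon\eta$ exactly, so $1-u_{t+1}=\varepsilon\eta$. Also $\eta=9\varepsilon t'$ with $t'=t+o(1)$. For $s\equiv t+1\pmod 3$, the value of $a_s$ is a term independent of $s$ plus

$$81\varepsilon^3\big(st'-\tfrac12(s-1)^2\big).$$

The unique integer maximizer is $s=t+1$.

In the coordinates $(u_{t-1},u_t)$, the gradients of $a_{t-1}$ and $a_t$ are $(1-o(1),-\varepsilon)$ and $(\varepsilon,1-o(1))$. Those of $b_{t-1}$, $b_t$ and $c_t$ are positive multiples of $(-1,0)$, $(0,-1)$ and $(-1,-3)$. In each row, the origin is interior to the convex hull of the three gradients. So each listed point is the unique optimum for its three cuts.

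The cut $b_{t-1}$ is slack in the second row, and $a_{t-1}$ is slack in the third. The cut $c_t$ is slack in the first row for $t+1$. Hence adding the largest piece and discarding the slack cut leads from each row to the next. Started from the first row for $t=1$, the method makes at least $3(N-1)$ iterations.

Finally, take $(u_1+1,u_2+1)$ as the multipliers, so that non-negativity is never binding. Multiplying $f$ by $2N^9$ gives integer columns with $O(\log N)$ bits, which are encoded as in Theorem 4.3. $\square$

By Theorem 3.4, the same instances are solved in $O(L^3)$ iterations if the columns are kept and ties are broken consistently.

## 7. Conclusion

For a fixed number $m\ge2$ of multipliers, column generation with retained columns and consistent tie-breaking solves the Lagrangean dual in $\Theta(L^{m+1})$ iterations in the worst case. For binary subproblems the number of iterations is bounded by a polynomial in $n$ alone.

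Two questions remain. The constant obtained from (1) for exact pricing is $(2m)^{O(m^2)}$, and we have not determined its true growth. Our proof also treats one new column per iteration. It does not cover the disaggregated masters used for block-structured problems, in which every block contributes a column, and it would be useful to know whether a polynomial bound holds for them.
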